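\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hu}{\overline{h}_i}
\newcommand{\hl}{\underline{h}_i}
\newcommand{\bu}{\overline{b}_i}
\newcommand{\bl}{\underline{b}_i}

\title{A Short Feasibility Proof for Safe-by-Design Control of\\
Fully Actuated Euler-Lagrange Systems with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter built from control barrier functions protects a system only where its quadratic program has a solution. For fully actuated Euler-Lagrange systems with box constraints on position, velocity, and input, Shaw Cortez and Dimarogonas gave explicit ranges of barrier gains for which a solution exists throughout an enlargement of the safe set. Their theorem assumes spare static control authority, a growth condition on the class-$\mathcal{K}$ functions, and small robustness and sampling margins. Its proof uses nine lemmas and checks a piecewise control law on eight regions of the phase plane. We prove the same theorem, with the same gain ranges, without dividing the phase plane. The barrier conditions confine each acceleration to an interval, the actuators can deliver a second interval, and three inequalities show that the two meet. The proof also gives an admissible robustness margin that does not depend on the gains. Two examples illustrate the argument.
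\end{abstract}

\section{Introduction}

A robot that works near people has to stay inside its workspace and below a speed limit, using motors of limited strength. These requirements compete, since a joint that nears its limit too quickly cannot be stopped in time. A safety guarantee must therefore show that they can all be met at once.

Zeroing control barrier functions (ZCBFs) turn state constraints into affine inequalities on the input, which a quadratic program (QP) then enforces \cite{Ames2017,Ames2019}. The technique extends to position constraints, which have relative degree two \cite{Nguyen2016}, and to sampled-data control \cite{ShawCortez2021}. With several barriers and bounded inputs, however, the QP may be infeasible. Building on \cite{SD2020}, Shaw Cortez and Dimarogonas \cite[Theorem~1]{SD} settled this question for fully actuated Euler-Lagrange systems with box constraints. Their result allows nonlinear class-$\mathcal{K}$ functions, gives explicit gains, and includes margins for robustness and sampling. To prove it, they define a discontinuous candidate input on eight regions and verify two inequalities on each, with the help of nine lemmas.

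Related feasibility questions have been treated by comparing bounds. For a scalar input, several barrier conditions are compatible when no lower bound on the input exceeds an upper bound. This principle underlies the control-sharing property of Xu \cite{Xu2018}. It has been applied to parallel boundaries \cite{Kim2025} and, with input limits, to integrator chains \cite{Fisher2024}, bounding boxes \cite{Spiller2025}, and linear systems \cite{Mousavi2026}. Cohen, Lavretsky, and Ames \cite{Cohen2025} give a short compatibility proof for box constraints on several outputs, with linear class-$\mathcal{K}$ functions and unbounded inputs. Alyaseen, Atanasov, and Cort\'es \cite{Alyaseen2025} treat Euler-Lagrange systems with bounded inputs and more general workspaces, using affine barriers and a different QP in which the barrier gain is a decision variable. These results concern other settings, and we know of no proof of \cite[Theorem~1]{SD} besides the original.

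In this paper, we use the comparison of bounds to prove that theorem in full, under its own hypotheses on control authority, class-$\mathcal{K}$ functions, and margins. The comparison is made in acceleration coordinates, where the barrier conditions decouple. The main observation is that each endpoint of the resulting interval needs an estimate on one side only, and that these estimates hold on the whole enlarged safe set. The eight regions and sixteen verifications thus reduce to the three inequalities of Lemma~\ref{lem:three}. The barriers and constants are those of \cite{SD}, as are the velocity and actuator estimates and the way the barriers are summed and bounded below. We derive each of these facts where it is needed and use no result of \cite{SD}.

\textit{Notation}: The indices $i$ and $j$ range over $\{1,\dots,n\}$ and $\{1,\dots,m\}$. We write $e_j$ for a standard basis vector and $\|\cdot\|_\infty$ for the maximum norm. An extended class-$\mathcal{K}$ function is a continuous, strictly increasing map $\R\to\R$ that vanishes at zero. It need not be unbounded, so extended class-$\mathcal{K}_\infty$ functions are a special case. Statement numbers of \cite{SD} refer to its arXiv version.

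\section{Background}

\subsection{Control Barrier Functions}

Let $b$ be a continuously differentiable function of the state and $\beta$ an extended class-$\mathcal{K}$ function. The ZCBF condition asks for an admissible input with $\dot b\ge-\beta(b)$ \cite{Ames2019}. Along a trajectory that satisfies it, $\dot b>0$ whenever $b<0$. Hence $b$ stays non-negative if it starts so.

\subsection{System Dynamics}

The position and velocity $q,v\in\R^n$ respond to the input $u\in\R^m$ according to
\begin{equation}\label{eq:sys}
\dot q=v,\qquad \dot v=w:=G(q)\big(f_1(q,v)+f_2(q,v)+f_3(q)+u\big).
\end{equation}
Here $G$, $f_1$, $f_2$, $f_3$ are locally Lipschitz and have the following properties.

\begin{property}\label{p:G}
$G(q)\in\R^{n\times m}$ has a right inverse $G^+(q)$.
\end{property}
\begin{property}\label{p:C}
$\|f_1(q,v)\|_\infty\le k_c\|v\|_\infty^2$ for a constant $k_c>0$.
\end{property}
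\begin{property}\label{p:F}
$|e_j^Tf_2(q,v)|\le k_j\|v\|_\infty$ for constants $k_j\ge0$.
\end{property}

We use the maximum norm, as do the estimates in \cite{SD}. Another norm would only rescale $k_c$ and $k_j$. Let $g_j(q)$ be the induced norm of the row $e_j^TG^+(q)$, that is, the sum of the absolute values of its entries. We take $G^+$ continuous, as the inertia matrix and the Moore-Penrose inverse are. The footnote to Lemma~\ref{lem:input} covers any other choice.

\subsection{Problem Formulation}

The constraints are $q\in\cQ$, $v\in\cV$, and $u\in\cU$, where
\[
\cQ=\prod_i[q_{\min,i},q_{\max,i}],\qquad
\cV=\prod_i[-v_{\max,i},v_{\max,i}],\qquad
\cU=\prod_j[-u_{\max,j},u_{\max,j}],
\]
and every interval has positive length. Let $D$ and $D_0$ be the longest and shortest side lengths of $\cQ$.

\begin{problem}
Choose barrier gains so that the safe set lies in $\cQ\times\cV$ and, at each state of a prescribed enlargement of it, some $u\in\cU$ satisfies all the barrier conditions.
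\end{problem}

\section{Proposed Solution}

We first recall the construction of \cite{SD} and state the theorem with its constants. Section~\ref{sec:analysis} contains the whole proof, and Section~\ref{sec:impl} draws a consequence for the closed loop.

\subsection{ZCBF Construction}

Let $\alpha$ and $\beta$ be extended class-$\mathcal{K}$ functions, with $\alpha$ continuously differentiable. The design parameters are gains $\gamma,\nu>0$, a robustness margin $\delta\ge0$, and a sampling margin $\bar\eta\ge0$. Define
\[
\hu=q_{\max,i}-q_i,\quad \hl=q_i-q_{\min,i},\quad
\bu=-v_i+\gamma\alpha(\hu),\quad \bl=v_i+\gamma\alpha(\hl),
\]
and the compact sets
\begin{align*}
\cQ^\delta&=\{q:\ \hu\ge-\delta,\ \hl\ge-\delta\ \text{for all }i\},\\
\cH^\delta&=\{(q,v):\ q\in\cQ^\delta,\ -\gamma\alpha(\hl+\delta)\le v_i\le\gamma\alpha(\hu+\delta)\ \text{for all }i\}.
\end{align*}
The safe set is $\cH=\cH^0\subseteq\cH^\delta$. The barrier conditions are
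\begin{equation}\label{eq:cbf}
\tfrac{d}{dt}\bu\ge-\nu\beta(\bu)+\bar\eta,\qquad
\tfrac{d}{dt}\bl\ge-\nu\beta(\bl)+\bar\eta\qquad\text{for all }i,
\end{equation}
with derivatives taken along \eqref{eq:sys}. They are affine in $u$. Given any nominal input $u_{\rm nom}$, the controller is
\begin{equation}\label{eq:qp}
u^*=\operatorname*{argmin}_{u\in\cU}\ \|u-u_{\rm nom}\|_2^2\quad\text{subject to \eqref{eq:cbf}}.
\end{equation}

Two assumptions are needed.

\begin{assumption}\label{a:auth}
There is an $\varepsilon>0$ with $|e_j^Tf_3(q)|+(\varepsilon+\bar\eta)g_j(q)<u_{\max,j}$ for all $q\in\cQ^\delta$ and all $j$.
\end{assumption}
\begin{assumption}\label{a:beta}
$\beta(2c+s)+\beta(-s)\ge\beta(c)$ for all $c>0$ and $s\ge0$.
\end{assumption}

These are Assumption~1 and the second part of Assumption~2 in \cite{SD}. The first part, a condition on $\alpha$, will not be used.

We now list the constants of \cite{SD}. Put
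\[
a=\alpha(D+2\delta),\qquad
y(q)=\max_i\max\{\alpha'(\hu),\alpha'(\hl)\},\qquad
M(q)=\gamma^2a\,y(q)+\varepsilon+\bar\eta .
\]
Let $L>0$ be a Lipschitz constant of $\alpha$ on $[-\delta,D+\delta]$, so that $y\le L$ on $\cQ^\delta$. Let $\gamma_2^*$ be the largest $\gamma$ for which
\begin{equation}\label{eq:budget}
g_j(q)M(q)+k_c\gamma^2a^2+k_j\gamma a+|e_j^Tf_3(q)|\le u_{\max,j}
\qquad\text{for all }q\in\cQ^\delta\text{ and all }j.
\end{equation}
In \cite{SD} this number is written out by the quadratic formula. The other bounds on $\gamma$ are
\[
\gamma_1^*=\frac{\min_iv_{\max,i}}{a},\qquad \gamma_3^*=\sqrt{\frac{\varepsilon}{La}} .
\]
Once $\gamma$ is chosen, set
\[
\rho=\min_i\min_{\cQ^\delta}\frac\gamma2\big(\alpha(\hu)+\alpha(\hl)\big),\qquad
\zeta=\min_i\min_{\cH^\delta}\min\{\bu,\bl\},
\]
\[
\nu_1^*=\frac{\gamma^2La}{\beta(\rho)},\qquad
\nu_2^*=\frac{\varepsilon}{|\beta(\zeta)|},\qquad
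\eta^*=\frac{\nu\beta(\rho)-\gamma^2La}{2},
\]
where $\nu_2^*=\infty$ if $\zeta=0$. In \cite{SD}, the margins count as sufficiently small when $\bar\eta\le\eta^*$ and $\delta$ lies in an interval starting at zero on which
\begin{equation}\label{eq:gap}
|\beta(\zeta)|<\beta(\rho).
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{SD}, with its constants}]\label{thm:main}
Consider \eqref{eq:sys} with Properties~\ref{p:G}--\ref{p:F}, and let Assumptions~\ref{a:auth} and~\ref{a:beta} hold for given $\delta,\bar\eta\ge0$. Then $\gamma_1^*,\gamma_2^*,\gamma_3^*$ are positive and finite. For every $\gamma\in(0,\min\{\gamma_1^*,\gamma_2^*,\gamma_3^*\}]$ for which \eqref{eq:gap} holds:
\begin{enumerate}
\item[(a)] $0<\nu_1^*<\nu_2^*$, and $\nu_2^*=\infty$ exactly when $\delta=0$.
\item[(b)] For every finite $\nu\in[\nu_1^*,\nu_2^*]$ we have $\eta^*\ge0$, strictly if $\nu>\nu_1^*$. If $\bar\eta\le\eta^*$, then \eqref{eq:qp} has a unique solution at every $(q,v)\in\cH^\delta$.
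\item[(c)] $v\in\cV$ for every $(q,v)\in\cH^\delta$.
\end{enumerate}
Moreover, there is a $\delta^*>0$, depending only on $\alpha$ and $\cQ$, such that \eqref{eq:gap} holds for all $\delta\in[0,\delta^*]$ and all $\gamma>0$.
\end{theorem}

The last assertion is slightly stronger than its counterpart in \cite{SD}, where $\delta^*$ is found after $\gamma$ has been fixed.

\subsection{Analysis}\label{sec:analysis}

We find a box of accelerations that the actuators can produce, and then show that it meets the box allowed by the barriers.

\subsubsection{Velocity Relations}

On $\cQ^\delta$, both $\hu+\delta$ and $\hl+\delta$ lie in $[0,D+2\delta]$. The definition of $\cH^\delta$ therefore gives
\begin{equation}\label{eq:vel}
\|v\|_\infty\le\gamma a\qquad\text{on }\cH^\delta .
\end{equation}

\subsubsection{Satisfaction of Input Constraints}

\begin{lemma}\label{lem:input}
Under Assumption~\ref{a:auth}, $0<\gamma_2^*<\infty$. If $\gamma\le\gamma_2^*$ and $(q,v)\in\cH^\delta$, then every acceleration $w$ with $\|w\|_\infty\le M(q)$ is produced by some $u\in\cU$.
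\end{lemma}
\begin{proof}
The left side of \eqref{eq:budget} is continuous in $(q,\gamma)$ and increases without bound in $\gamma\ge0$. At $\gamma=0$ the inequality is strict on the compact set $\cQ^\delta$. Hence \eqref{eq:budget} holds exactly on an interval $[0,\gamma_2^*]$ with $0<\gamma_2^*<\infty$.\footnote{For a discontinuous $G^+$, use $\varepsilon/2$ in place of $\varepsilon$ throughout. The function $s_j=u_{\max,j}-|e_j^Tf_3|$ is continuous and positive on $\cQ^\delta$. So $g_j<s_j/(\varepsilon+\bar\eta)$ is bounded, and the slack at $\gamma=0$ is at least $\varepsilon\min_{\cQ^\delta}s_j/(2\varepsilon+2\bar\eta)>0$, which gives the same conclusion.} The input $u=G^+w-f_1-f_2-f_3$ produces $w$. By Properties~\ref{p:C} and~\ref{p:F} and \eqref{eq:vel}, $|u_j|$ is at most the left side of \eqref{eq:budget}.
\end{proof}

\subsubsection{Non-Conflicting ZCBFs}

We have $\frac{d}{dt}\bu=-w_i-\gamma\alpha'(\hu)v_i$ and $\frac{d}{dt}\bl=w_i+\gamma\alpha'(\hl)v_i$. Thus \eqref{eq:cbf} says exactly that $\ell_i\le w_i\le r_i$ for all $i$, where
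\begin{equation}\label{eq:ends}
\ell_i=-\gamma\alpha'(\hl)v_i-\nu\beta(\bl)+\bar\eta,\qquad
r_i=-\gamma\alpha'(\hu)v_i+\nu\beta(\bu)-\bar\eta .
\end{equation}

\begin{lemma}\label{lem:three}
Suppose Assumption~\ref{a:beta} holds, $\rho>0$, $\nu\le\nu_2^*$, and $\bar\eta\le\eta^*$. Then on $\cH^\delta$, for all $i$,
\[
\ell_i\le M(q),\qquad -M(q)\le r_i,\qquad \ell_i\le r_i .
\]
\end{lemma}
\begin{proof}
The slopes $\alpha'(\hu)$ and $\alpha'(\hl)$ lie in $[0,y(q)]$. Both $\nu\beta(\bu)$ and $\nu\beta(\bl)$ are at least $\nu\beta(\zeta)\ge-\varepsilon$. Inserting these bounds and \eqref{eq:vel} into \eqref{eq:ends} gives the first two inequalities.

For the third, the mean $c=\frac12(\bu+\bl)=\frac\gamma2(\alpha(\hu)+\alpha(\hl))$ is at least $\rho>0$, and
\[
\beta(\bu)+\beta(\bl)\ge\beta(c).
\]
Indeed, this is Assumption~\ref{a:beta} if one barrier is negative, and otherwise it holds because the larger barrier is at least $c$. The two slopes lie in $[0,L]$ and so differ by at most $L$. Therefore
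\begin{align*}
r_i-\ell_i&=\nu\big(\beta(\bu)+\beta(\bl)\big)+\gamma\big(\alpha'(\hl)-\alpha'(\hu)\big)v_i-2\bar\eta\\
&\ge\nu\beta(\rho)-\gamma^2La-2\bar\eta=2(\eta^*-\bar\eta)\ge0. \qedhere
\end{align*}
\end{proof}

It remains to see that \eqref{eq:gap} holds for small $\delta$.

\begin{lemma}\label{lem:delta}
We have $\zeta=0$ exactly when $\delta=0$. Under Assumption~\ref{a:beta}, there is a $\delta^*>0$, depending only on $\alpha$ and $\cQ$, such that \eqref{eq:gap} holds for all $\delta\in[0,\delta^*]$ and $\gamma>0$.
\end{lemma}
\begin{proof}
Let $\omega(\delta)=\max\{\alpha(s+\delta)-\alpha(s):-\delta\le s\le D+\delta\}$. Then
\[
-\gamma\omega(\delta)\le\zeta\le\gamma\alpha(-\delta),\qquad
\rho\ge\tfrac\gamma2\big(\alpha(D_0/2)+\alpha(-\delta)\big).
\]
The first bound follows from the velocity limits that define $\cH^\delta$. The second is the value of $\bu$ at the point of $\cH^\delta$ with $v=0$ and all $q_i=q_{\max,i}+\delta$. Together they prove the first claim. The third holds because one of $\hu,\hl$ is at least $D_0/2$ and the other is at least $-\delta$.

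Since $\alpha$ is uniformly continuous on bounded sets, $\omega(\delta)\to0$ as $\delta\to0$. Choose $\delta^*>0$ so that
\begin{equation}\label{eq:small}
2\omega(\delta)<\alpha(D_0/2)+\alpha(-\delta)\qquad\text{for all }\delta\in[0,\delta^*].
\end{equation}
For these $\delta$ we get $|\zeta|<\rho$, whatever $\gamma$ is. Letting $c\to0$ in Assumption~\ref{a:beta} gives $|\beta(-s)|\le\beta(s)$ for $s\ge0$. Hence $|\beta(\zeta)|\le\beta(|\zeta|)<\beta(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants $\gamma_1^*$ and $\gamma_3^*$ are positive and finite by their formulas. Lemma~\ref{lem:input} deals with $\gamma_2^*$, and Lemma~\ref{lem:delta} with $\delta^*$ and the finiteness of $\nu_2^*$. By \eqref{eq:gap} and $\gamma\le\gamma_3^*$, we have $\rho>0$ and $0<\nu_1^*\le\varepsilon/\beta(\rho)<\nu_2^*$, which proves (a). Part (c) follows from \eqref{eq:vel} and $\gamma\le\gamma_1^*$.

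For (b), the sign of $\eta^*=\frac12\beta(\rho)(\nu-\nu_1^*)$ is as claimed. Let $\bar\eta\le\eta^*$, fix $(q,v)\in\cH^\delta$, and put
\[
w_i=\max\{\ell_i,-M(q)\}.
\]
By Lemma~\ref{lem:three}, $\ell_i\le w_i\le r_i$ and $|w_i|\le M(q)$. By Lemma~\ref{lem:input}, some $u\in\cU$ produces $w$, and this $u$ satisfies \eqref{eq:cbf}. The feasible set of \eqref{eq:qp} is thus non-empty, closed, and convex, so it has exactly one point nearest to $u_{\rm nom}$.
\end{proof}

\begin{remark}[Order of the choices]
As in \cite[Algorithm~1]{SD}, $\gamma$ is chosen before $\nu$, and $\eta^*$ depends on both. The appearance of $\bar\eta$ in $\gamma_2^*$ causes no circularity, because lowering $\bar\eta$ preserves Assumption~\ref{a:auth} and \eqref{eq:budget}. One may choose the gains with a trial margin $\bar\eta_0$ and then take $\bar\eta=\min\{\bar\eta_0,\eta^*\}$.

Both margins can also be fixed in advance. Let the assumptions hold with $\delta\le\delta^*$ and $\bar\eta<\varepsilon/2$, and take any positive $\gamma\le\min\{\gamma_1^*,\gamma_2^*\}$ with $\gamma^2La+2\bar\eta\le\varepsilon$. By \eqref{eq:gap}, the interval $[(\gamma^2La+2\bar\eta)/\beta(\rho),\,\nu_2^*]$ has positive length. Every finite $\nu$ in it meets the conditions of part (b).
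\end{remark}

\subsection{Control Implementation}\label{sec:impl}

The closed-loop results of \cite{SD} combine feasibility with invariance results from the literature, including an explicit sampling bound from \cite{ShawCortez2021}. We do not rederive that bound. The following qualitative consequence uses the margin $\bar\eta$ in the way proposed in \cite{ShawCortez2021}.

\begin{corollary}
Let the conditions of Theorem~\ref{thm:main}(b) hold with $0<\bar\eta\le\eta^*$. Suppose $u^*$ is computed at the times $0,T,2T,\dots$ and held constant in between. If $T>0$ is sufficiently small, then every solution that starts in $\cH$ exists and stays in $\cH\subseteq\cQ\times\cV$ for all $t\ge0$.
\end{corollary}
\begin{proof}
Let $K$ be a compact neighborhood of $\cH$. On $K\times\cU$ the vector field is bounded, and $\dot b+\nu\beta(b)$ is uniformly continuous for each barrier $b\in\{\bu,\bl\}$. So for small $T$, every solution from $\cH$ with a constant input in $\cU$ stays in $K$ on $[0,T]$, and these $2n$ functions change by at most $\bar\eta$ along it. Under $u^*$ they start at $\bar\eta$ or above, so they remain non-negative. Hence so do $\bu$ and $\bl$. This in turn means $\dot h\ge-\gamma\alpha(h)$ for each $h\in\{\hu,\hl\}$, so $\hu$ and $\hl$ remain non-negative. The state therefore stays in $\cH$ on $[0,T]$, and the argument repeats on each later interval.
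\end{proof}

\section{Numerical Examples}

Both scenarios use the pendulum $\dot v=-v|v|-\sin q+u$ with $\cQ=[-0.4,0.4]$, $v_{\max}=1$, and $u_{\max}=4$. They can be checked by hand.

\subsection{Scenario 1: Linear Class-$\mathcal{K}$ Functions}

Take $\alpha(s)=\beta(s)=s$, $\delta=0.1$, $\varepsilon=1$, and $\bar\eta=0.5$. Then \eqref{eq:small} holds with $\delta^*=0.1$, and $a=L=\gamma_1^*=\gamma_3^*=1$. Condition \eqref{eq:budget} reads $2\gamma^2+1.5+\sin0.5\le4$, so $\gamma=1$ is admissible. This gives $\rho=0.4$, $\zeta=-0.1$, and $[\nu_1^*,\nu_2^*]=[2.5,10]$. For $\nu=10$ we find $\eta^*=1.5$, $M=2.5$, and
\[
[\ell,r]=[-3.5-10q-11v,\ 3.5-10q-11v].
\]
At the corner $(q,v)=(-0.5,1)$ of $\cH^\delta$ this interval is $[-9.5,-2.5]$, so the inequality $-M\le r$ is attained. The proof selects $w=-2.5$, which needs $u\approx-1.98$. The midpoint of the interval would need $u\approx-5.48\notin\cU$. The interval as a whole is thus out of the actuator's reach, which is why Lemma~\ref{lem:three} bounds each endpoint on one side only.

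\subsection{Scenario 2: Nonlinear Class-$\mathcal{K}$ Functions}

Take $\alpha=\arctan$ and $\beta(s)=s^3$, the pair used in the simulations of \cite{SD}, and let $\delta=\bar\eta=0$. At the point $q=-0.2$, $v=-\gamma\alpha(0.2)$ of $\cH$,
\[
r-\ell=\nu\gamma^3\big(\alpha(0.2)+\alpha(0.6)\big)^3-\gamma^2\alpha(0.2)\big(\alpha'(0.2)-\alpha'(0.6)\big).
\]
Since $\alpha'(0.2)>\alpha'(0.6)$, feasibility forces $\nu\ge C/\gamma$ for a constant $C>0$. The threshold $\nu_1^*$ is also proportional to $1/\gamma$ here. So the dependence of $\nu_1^*$ on $\gamma$, in \cite{SD} and in Theorem~\ref{thm:main}, cannot be removed.

\section{Conclusion}

We gave a short proof of the feasibility theorem of Shaw Cortez and Dimarogonas for fully actuated Euler-Lagrange systems with box constraints, under its original hypotheses and with its original gain ranges. In acceleration coordinates, feasibility follows once two intervals meet in each coordinate, and this takes three inequalities that hold on the entire enlarged safe set. The proof also shows that the robustness margin can be selected from $\alpha$ and the workspace alone, provided the actuators have the required authority on the enlarged workspace.

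\end{document}
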